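\documentclass[onecolumn,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Quantum Occam Learning of Mixed States: Block-Supported Expressibility for Noisy Circuits}
\author{Claude}
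\date{Autonomous unpublished manuscript}


\begin{abstract}
A pure state prepared by $G$ gates can be learned to trace distance $\eps$ from $\widetilde{O}(G/\eps^2)$ copies, measured one at a time. We determine how large the joint operations on the copies must be when the source is mixed. Our learner has unlimited classical computation and unlimited quantum storage. It keeps its data in separate blocks, applies arbitrary instruments to each block, and may merge two blocks if together they contain at most $Q$ qubits. This model includes multi-copy measurements, persistent quantum memory, multi-round LOCC, and sieve algorithms. Consider the $n$-qubit states of rank at most $2^s$ prepared by $G$ gates with work qubits, where $s$ is large, $G$ exceeds $s$ by logarithmic factors, and $\eps\le1/30$. We prove that learning this class requires either $Q=\widetilde{\Omega}(sG/\eps^2)$ or $2^{\Omega(s)}$ copies. Both alternatives are attained by agnostic learners: $Q=\widetilde{O}(sG/\eps^2)$ suffices with polynomially many copies, and $Q=0$ suffices with $\widetilde{O}(2^sG/\eps^2)$ copies. The lower bound also holds, with $s=n$, for pure circuit states followed by local depolarizing noise of any fixed rate $0<p\le1/4$, provided $\eps$ is not exponentially small. Thus, in the worst case and short of exponentially many samples, the number of learnable gates is $G_{\rm supported}\simeq(Q/s)\eps^2$. It is set by the number of compressed copies that fit in one block, however many copies are collected or stored.
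\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Occam's razor says that a model with a short description can be learned from little data. For quantum circuits, the description length is essentially the number of gates. Pure states prepared by $G$ gates can be learned to trace distance $\eps$ from $\widetilde{\Theta}(G/\eps^2)$ copies, until the tomography scale is reached~\cite{zhao}. Bang, Cho, and Jae~\cite{bang} recently turned this into a design rule for quantum machine learning: $M$ copies support about $M\eps^2$ gates of expressibility. Their learner may measure all of its copies collectively. They propose that the same reasoning be applied to noisy and purified circuit classes, and they call for a theory that combines it with restrictions on the measurement.

These two extensions interact. For pure hypotheses the collective measurement is unnecessary, because single-copy classical shadows~\cite{hkp} already attain the Occam rate. Mixed circuit states can still be learned from polynomially many copies~\cite{bo}, but single-copy measurements may then need exponentially many~\cite{cchl}. The question is how much of the collective measurement is really required. One might hope that joint operations on a few copies are enough. Failing that, one might hope to replace one large measurement by many small ones, by storing a large supply of copies, combining them in pairs, measuring away what is not needed, and combining the results again. Kuperberg's sieve~\cite{kuperberg} shows how powerful this strategy can be.

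In this work we show that neither hope is realized, and we determine the required size up to logarithmic factors. We study learners that may store any amount of quantum data in separate blocks. The only restriction is that two blocks can be merged only when they contain at most $Q$ qubits in total. Our first main result concerns $G$-gate states of rank at most $2^s$, for $G$ at least logarithmic factors above $s$ and $\eps\le1/30$. Every learner for this class has $Q=\widetilde{\Omega}(sG/\eps^2)$ or uses $2^{\Omega(s)}$ copies. A matching agnostic learner compresses each copy to $O(s)$ qubits and measures $\widetilde{O}(G/\eps^2)$ compressed copies at a time. Our second main result shows that ordinary noise produces this requirement. Suppose that a pure $n$-qubit circuit state passes through local depolarizing noise of a fixed rate $0<p\le1/4$, and that $\eps$ is not exponentially small. The lower bound then holds with $s=n$, whereas at $p=0$ no merging is needed at all.

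The outcome is the law of Ref.~\cite{bang} with $M$ replaced by $Q/s$. For example, take $G=n^2$ gates, fixed noise as above, and a small constant accuracy. The source is an $n$-qubit device, but any learner that uses $2^{o(n)}$ copies must at some point form a single block of $\widetilde{\Omega}(n^3)$ qubits.

The proof rests on an inequality that limits how many copies a block can retain. It lets us approximate the content of every small block by an expansion that cannot tell uniformly random Pauli operators from small-bias ones. The approximation does not depend on how the block was built, which is why the total storage never enters the bound. All results are information-theoretic, and the lower bounds use no computational assumption.

\section{Mixed circuit data and block learners}\label{sec:model}

We use the trace distance $D(\hat\rho,\hat\sigma)=\frac12\norm{\hat\rho-\hat\sigma}_1$ and write $\log$ for the base-two logarithm. A tilde hides powers of $\log(nG/\eps)$. A learner \emph{learns a class to accuracy $\eps$} if, for every $\hat\rho$ in the class, it outputs with probability at least $2/3$ a classical description of a state within distance $\eps$ of $\hat\rho$. In the lower bounds, the output need not belong to the class.

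\subsection{Circuit-generated hypothesis classes}

A $G$-gate circuit applies at most $G$ arbitrary two-qubit unitaries to qubits initialized in $\ket0$. It has $n$ output qubits and any number of work qubits, which are discarded. For an integer $0\le s\le n$, let
\begin{equation}
\cS_{n,G,s}:=\{\hat\sigma:\ \hat\sigma\text{ is the output of a $G$-gate circuit and }\operatorname{rank}\hat\sigma\le2^s\}.
\end{equation}
The case $s=0$ is the pure class of Refs.~\cite{zhao,bang}, with work qubits allowed. The case $s=n$ imposes no condition on the rank. For a known single-qubit channel $\cN$, let
\begin{equation}
\cS^{\cN}_{n,G}:=\{\cN^{\otimes n}(\hat\sigma):\ \hat\sigma\in\cS_{n,G,0}\}.
\end{equation}
The main example is the depolarizing channel $\cN_p(\hat X)=(1-p)\hat X+p\Tr(\hat X)\hat I/2$.

\begin{lemma}[Metric entropy]\label{lem:entropy}
For $0<\eps<1/2$, each of $\cS_{n,G,s}$ and $\cS^{\cN}_{n,G}$ contains an $\eps$-net $\cH$ with $\log|\cH|=O(G\log(nG/\eps))$.
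\end{lemma}

\begin{proof}
A circuit touches at most $2G$ work qubits. The pure $G$-gate states on $n+2G$ qubits have an $\eps/2$-net of the stated size~\cite{zhao,bang}. Partial traces and channels do not increase $D$, so both classes are covered by that many balls of radius $\eps/2$. Choose one member of the class from each ball that meets it.
\end{proof}

Mixedness therefore does not increase the Occam description length. Its cost appears in a different resource.

\subsection{Block size as a resource}

A learner with $M$ copies and \emph{block size $Q$} holds a classical record and a collection of quantum registers called blocks. Initially each copy is one block. At each step the learner makes one of two moves, chosen as an arbitrary function of the record.
\begin{itemize}
\item \emph{Process.} Apply any quantum instrument with finitely many outcomes to one block. The outcome is added to the record. The quantum output, which may have any finite size, replaces the block.
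\item \emph{Merge.} Replace two blocks by their union, provided that they contain at most $Q$ qubits in total.
\end{itemize}
After a finite but unrestricted number of steps, the learner computes its answer from the record. Qubits cannot pass from one block to another unless the two are merged. There is no limit on the total storage, on the lifetime of a block, or on the complexity of an instrument.

Block size $0$ already allows any finite number of rounds of LOCC between the copies. Adaptive $k$-copy measurements have block size $kn$. A streaming learner with $Q_0$ qubits of persistent memory has block size $Q_0+n$. The model also allows sieves, in which many registers are kept and earlier outcomes determine which of them are combined next.

\section{Agnostic learning from compressed copies}\label{sec:upper}

We begin with the benchmarks that the lower bounds will match. Two primitives are needed. The first is a random partial measurement of the kind used in state merging~\cite{how}. It does not depend on the hypothesis class.

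\begin{lemma}[Compression of one copy]\label{lem:compress}
There is an instrument $\cC$ on $n$ qubits, with a classical outcome and at most $2s+4$ output qubits, such that $D(\cC(\hat\sigma),\cC(\hat\sigma'))\ge\frac12D(\hat\sigma,\hat\sigma')$ for all states $\hat\sigma,\hat\sigma'$ of rank at most $2^s$. Here $\cC(\cdot)$ includes the classical outcome.
\end{lemma}

The second is the best-observable selection of Chen, O'Donnell, Pelecanos, and Wright~\cite{copw}.

\begin{lemma}[Selection of an observable]\label{lem:select}
For every finite set $\cA$ of effects $0\le\hat A\le\hat I$, there is a measurement on $k$ copies whose outcome $\hat A_*\in\cA$ satisfies, for every state $\hat\rho$,
\begin{equation}
\E\Tr(\hat A_*\hat\rho)\ge\max_{\hat A\in\cA}\Tr(\hat A\hat\rho)-\sqrt{\frac{\ln|\cA|}{k}}.
\end{equation}
\end{lemma}

\begin{theorem}[Agnostic benchmarks]\label{thm:upper}
Let $\cH$ be a finite set of $n$-qubit states of rank at most $2^s$, let $H=\log|\cH|\ge1$, and let $0<\eps<1/2$. Given copies of an arbitrary state $\hat\rho$, a learner can output $\hat\sigma_h\in\cH$ such that, with probability at least $2/3$,
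\begin{equation}
D(\hat\rho,\hat\sigma_h)\le5\inf_{\hat\sigma\in\cH}D(\hat\rho,\hat\sigma)+\eps,
\end{equation}
using either
\begin{equation}
\text{\rm(i)}\quad Q=0,\ \ M=O\!\left(\frac{2^sH}{\eps^2}\right),
\qquad\text{or}\qquad
\text{\rm(ii)}\quad Q=O\!\left(\frac{(s+1)H}{\eps^2}\right),\ \ M=O\!\left(\frac{nH}{\eps^4}\right).
\end{equation}
With $H=G\log(nG/\eps)$, the same holds for $\cS_{n,G,s}$, and for $\cS^{\cN}_{n,G}$ with $s=n$.
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) is a direct application of classical shadows. For (ii), compress every copy and use Lemma~\ref{lem:select} to find a Helstrom test on which the current estimate is most wrong. Online learning~\cite{achkn} then corrects the estimate. Appendix~\ref{app:upper} proves both lemmas and the theorem.
\end{proof}

The learner in (ii) builds one block of $\widetilde{O}(G/\eps^2)$ compressed copies, measures it, and starts again. We next show that unlimited storage cannot substantially reduce this block.

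\section{Lower bounds and block-supported expressibility}\label{sec:lower}

\subsection{States that small blocks cannot detect}

Index the Hermitian Pauli operators on $m$ qubits in the usual way as $\hat P_u$, with $u\in\F_2^{2m}$ and $\hat P_0=\hat I$. Then $\hat P_u\hat P_v=(-1)^{[u,v]}\hat P_v\hat P_u$, where $[\cdot,\cdot]$ is the symplectic form. Given $f:\{0,1\}^m\to\F_2$, $g:\{0,1\}^m\to\F_2^{2m}$, and $0<\theta\le1/6$, define two states on $2m+1$ qubits:
\begin{equation}
\hat\rho_{f,g}:=\frac{1}{2^{2m+1}}\Big[\hat I+\theta\sum_{a\in\{0,1\}^m}(-1)^{f(a)}\ketbra aa\otimes\hat Z\otimes\hat P_{g(a)}\Big],
\qquad
\hat\rho_0:=\frac{\hat I}{2^{2m+1}}.
\label{eq:hard}
\end{equation}
We call the three tensor factors the label, the flag, and the site. The sum in Eq.~\eqref{eq:hard} is a traceless Hermitian unitary, so $D(\hat\rho_{f,g},\hat\rho_0)=\theta/2$. This is a labelled version of the hidden-Pauli ensemble of Ref.~\cite{cchl}. The labels make different copies carry different Pauli operators.

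A random bit string is \emph{$\beta$-biased} if $|\E(-1)^{\lambda}|\le\beta$ for every nonempty parity $\lambda$ of its bits~\cite{nn}. A random function is \emph{$(M,\beta)$-biased} if its values at any $M$ distinct labels form a $\beta$-biased string.

\begin{theorem}[Small bias fools small blocks]\label{thm:fool}
There is a universal constant $C_0$ with the following property. Let $m\ge40$ and $k\ge1$ be integers, and let $2M\le2^{m/8}$. Let $f$ and $g$ be independent and $(M,\beta)$-biased, where
\begin{equation}
\log\frac1\beta\ge C_0\big[k\theta^2+\log(2M)\big]\log\frac1\theta.
\label{eq:bias-condition}
\end{equation}
For every learner with $M$ copies and block size at most $km$, the total variation distance between its records on $\hat\rho_{f,g}$ and on $\hat\rho_0$ is at most $1/10$ on average over $(f,g)$.
\end{theorem}

\begin{proof}[Proof sketch]
Expand the state of a block in the Pauli operators of the copies that entered it. A block of $km$ qubits may have absorbed $M\gg k$ copies. Nevertheless, the terms of order $j$ have total squared size at most $(9\theta^2)^j\binom{k+j-1}{j}$, as if only $O(k)$ copies had entered. Here the size is computed for uniformly random $f$ and $g$. We prove this bound for the exponent $3/2$ as well as for the exponent $2$. Interpolation then gives an approximation of the block whose terms have a small sum of norms, and small bias suffices to fool such an expansion. We renew the approximations at every merge and show that the errors add along any adaptively chosen sequence of merges. Appendices~\ref{app:capacity} and~\ref{app:fool} give the full proof.
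\end{proof}

In Eq.~\eqref{eq:bias-condition}, the term $\log M$ is added to $k\theta^2$ and does not multiply it. This is why the bound on the block size survives exponentially many copies.

\subsection{The lower bound for circuit states}

Each bit of $\log(1/\beta)$ costs only polylogarithmically many gates.

\begin{lemma}[Short circuits for the hard states]\label{lem:circuits}
Let $m\ge3$ be a power of three, let $\ell\ge1$ be an integer, and let $2M\le2^m$. There are independent $(M,2^{-m\ell})$-biased functions $f,g$, specified by $8m\ell$ random bits in total, with the following property. Each $\hat\rho_{f,g}$, and also $\hat\rho_0$, has a purification on $2(2m+1)$ qubits that is prepared by at most $C_1\ell m\log^3m$ gates, where $C_1$ is universal. The circuit uses $O(m\log^3m)$ further qubits and returns them to $\ket0$.
\end{lemma}

The proof is in Appendix~\ref{app:circuits}. We can now state the first main result.

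\begin{theorem}[Large blocks or exponentially many copies]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let $C\le s\le n$, $0<\eps\le1/30$, and $G\ge Cs\log^3s\,\log(1/\eps)$. Every learner with block size $Q$ that learns $\cS_{n,G,s}$ to accuracy $\eps$ from $M$ copies satisfies
\begin{equation}
Q\ge\frac{c\,sG}{\eps^2\log^3s\,\log(1/\eps)}
\qquad\text{or}\qquad
M\ge2^{cs}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Let $m$ be the largest power of three with $2m+1\le s$. For large $C$ we have $m\ge s/7$ and $m\ge40$. Set $\theta=5\eps$, $k=\lfloor Q/m\rfloor+1$, and $\ell=\lfloor G/(C_1m\log^3m)\rfloor\ge1$. After padding with qubits in $\ket0$, the states of Lemma~\ref{lem:circuits} belong to $\cS_{n,G,s}$. Padding is a process move, so it does not affect the block size. The bias satisfies $\log(1/\beta)=m\ell\ge G/(2C_1\log^3s)$.

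Suppose that both inequalities in Eq.~\eqref{eq:main} fail. For small $c$ and large $C$, we have $2M\le2^{m/8}$ and
\begin{equation}
k\theta^2+\log(2M)\le\frac{175\,\eps^2Q}{s}+s\le\Big(175c+\frac1C\Big)\frac{G}{\log^3s\,\log(1/\eps)}.
\end{equation}
Hence Eq.~\eqref{eq:bias-condition} holds once $175c+1/C\le1/(2C_0C_1)$. On the other hand, $D(\hat\rho_{f,g},\hat\rho_0)>2\eps$. The output is therefore within $\eps$ of $\hat\rho_0$ with probability at least $2/3$ on $\hat\rho_0$, and with probability at most $1/3$ on each $\hat\rho_{f,g}$. This contradicts Theorem~\ref{thm:fool}.
\end{proof}

\subsection{Local noise is enough}

In Theorem~\ref{thm:main}, the circuit chooses which qubits to discard. The second main result needs no such freedom. Write $\cN^c$ for the complementary channel, which sends the input of $\cN$ to its environment.

\begin{theorem}[Pure circuits followed by local noise]\label{thm:noise}
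Let $\cN$ be a single-qubit channel such that both $\cN$ and $\cN^c$ have positive quantum capacity. This includes $\cN_p$ for every $0<p\le1/4$. There are constants $c,C>0$, depending only on $\cN$, such that the following holds for $n\ge C$, $2^{-cn}\le\eps\le1/30$, and $G\ge Cn\log^3n\,\log(1/\eps)$. Every learner with block size $Q$ that learns $\cS^{\cN}_{n,G}$ to accuracy $\eps$ from $M$ copies satisfies
\begin{equation}
Q\ge\frac{c\,nG}{\eps^2\log^3n\,\log(1/\eps)}
\qquad\text{or}\qquad
M\ge2^{cn}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Prepare a purification of $\hat\rho_{f,g}$ and encode its two halves in different codes. The first code protects its content from the noise. The second delivers its content to the environment, so that the noise erases it. The noisy output is then an encoded copy of $\hat\rho_{f,g}$, up to an exponentially small error. See Appendix~\ref{app:noise}.
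\end{proof}

\subsection{The block-supported expressibility law}

If $nG/\eps\le2^{c's}$ for a sufficiently small constant $c'>0$, the learner of Theorem~\ref{thm:upper}(ii) uses fewer than $2^{cs}$ copies. The upper and lower bounds then meet.

\begin{corollary}[Block-supported expressibility law]\label{cor:law}
Assume the hypotheses of Theorem~\ref{thm:main} and $nG/\eps\le2^{c's}$. The least block size with which $\cS_{n,G,s}$ can be learned to accuracy $\eps$ from fewer than $2^{cs}$ copies is $\widetilde{\Theta}(sG/\eps^2)$. Equivalently, in this range,
\begin{equation}
G_{\rm supported}=\widetilde{\Theta}\Big(\frac Qs\,\eps^2\Big).
\label{eq:law}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:noise}, the same holds for $\cS^{\cN}_{n,G}$, with $s=n$ and constants depending on $\cN$.
\end{corollary}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{lll}
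\hline\hline
Source & Block size & Copies \\
\hline
Pure & $Q=0$ & $\widetilde{O}(G/\eps^2)$ \\
Rank at most $2^s$ & $Q\ll sG/\eps^2$ & $2^{\Theta(s)}$, even with unlimited storage \\
Rank at most $2^s$ & $Q\gg sG/\eps^2$ & $\widetilde{O}(nG/\eps^4)$, building one block at a time \\
\hline\hline
\end{tabular}
\caption{Learning regimes. The last two rows refer to the range of Corollary~\ref{cor:law}, and $\ll$ and $\gg$ include logarithmic factors.}
\label{tab:regimes}
\end{table}

Table~\ref{tab:regimes} lists the regimes. For the explicit family at fixed accuracy, the logarithmic gap disappears.

\begin{corollary}[One larger block against many smaller ones]\label{cor:hierarchy}
For all large $n$ and all $Q\ge n^2$, there is an explicit class of $n$-qubit states that can be learned to accuracy $1/30$ from $O(Q)$ copies with block size $O(Q)$, but requires $2^{\Omega(n)}$ copies with block size $Q$.
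\end{corollary}

\begin{proof}
Choose $m$ and $k$ as in the proof of Theorem~\ref{thm:main}, with $s=n$ and $\theta=1/6$. Some $\ell=O(Q/n^2)$ satisfies Eq.~\eqref{eq:bias-condition} for all $2M\le2^{m/8}$. Take the padded states $\hat\rho_0$ and $\hat\rho_{f,g}$ of Lemma~\ref{lem:circuits}. Theorem~\ref{thm:fool} gives the lower bound. This class has $H\le8m\ell+1=O(Q/n)$, so Theorem~\ref{thm:upper}(ii) gives the upper bound.
\end{proof}

\section{Implications for quantum machine learning}\label{sec:implications}

\subsection{Generative modeling and ansatz design}

Training a quantum generative model usually involves a few data copies at a time, for example in swap tests, discriminator circuits, or gradient estimates. Such a procedure has block size $O(n)$, whatever its loss function and optimizer. Within their parameter ranges, Theorems~\ref{thm:main} and~\ref{thm:noise} show that it cannot uniformly learn $\cS_{n,G,n}$ or $\cS^{\cN}_{n,G}$ from $2^{o(n)}$ copies. An ideal optimizer would not help, because the classical record does not contain the required information.

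This also separates two ways of treating noise. One may keep pure hypotheses and charge the noise to the approximation error, as in Ref.~\cite{bang}. No joint operations are then needed. One may instead include the noise in the hypothesis class and remove that error. The metric entropy does not grow, but Eq.~\eqref{eq:law} now constrains the ansatz. The bounds concern the worst case and do not exclude easier subclasses or weaker losses.

\subsection{Relation to previous studies}

The bounds of Refs.~\cite{zhao,bang} concern pure hypotheses and count copies. General hypothesis selection and shadow tomography handle mixed states with collective measurements~\cite{bo,copw,jhl}. Theorem~\ref{thm:upper} combines tools from this literature with a compression step. The main contribution here is the converse.

Chen, Cotler, Huang, and Li~\cite{cchl} proved exponential lower bounds for Pauli observables when the quantum memory is smaller than one copy; see also Ref.~\cite{cgy}. Hierarchies in the number of jointly measured copies are known~\cite{noller}. Recent work develops lower bounds and hierarchies for persistent memory~\cite{taoshen,fano,reuse}. For classical samples, Raz's time-space bound for parity learning~\cite{raz} has been extended to quantum memory~\cite{lrz,parity}. These results restrict the total memory or the number of copies held at once. Theorem~\ref{thm:fool} allows unlimited storage, and a single block may absorb any number of copies.

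The closest work on noisy circuits is by Li, Ye, and Deng~\cite{lyd}. They show that depolarized shallow sources can be hard for single-copy learners. Their sources are geometrically local and have constant depth, which ours do not, and their testing problems are solved by Bell measurements on pairs of copies. Our results give the dependence of the required block size on $G$ and $\eps$.

The closest precedents for the learner model come from the hidden subgroup problem. Hallgren \emph{et al.}~\cite{hmrrs} showed that the coset states of graph isomorphism require measurements on many copies at once. Moore, Russell, and \'Sniady~\cite{mrs} ruled out efficient sieves based on representation-theoretic combining measurements. Our bound concerns a different family of states and allows arbitrary combining instruments of bounded size. Finally, fooling a bounded-space computation through a low-order expansion and small bias is a classical strategy; see, for example, Ref.~\cite{fk}.

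\section{Summary and discussion}\label{sec:summary}

We have determined, up to logarithmic factors and in the range of Corollary~\ref{cor:law}, the size of the joint operations needed to learn mixed circuit states. The answer is the product of the Occam sample count $G/\eps^2$ and the number $s$ of qubits needed to keep one copy. Below this size, neither unlimited storage nor unlimited classical computation avoids a cost of $2^{\Omega(s)}$ copies. Local depolarizing noise of any fixed rate $0<p\le1/4$ already forces the largest value, $s=\Theta(n)$.

Several questions remain. The lower bounds lose a factor $\log(1/\eps)$, and we have not optimized the number of copies in Theorem~\ref{thm:upper}(ii). The constants in Theorem~\ref{thm:noise} deteriorate as $p\to0$, so that theorem says nothing about rates that vanish with $n$. It also excludes pure dephasing, whose complementary channel has zero quantum capacity. It would be interesting to know whether such noise obeys the same law or allows smaller blocks.

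\appendix

\section{Proof of the agnostic benchmarks}\label{app:upper}

Hats on operators are omitted in the appendices.

\subsection{Compression}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Put $r=2s+4$. If $r\ge n$, take the identity. Otherwise apply a uniformly random Clifford unitary $U$, measure $n-r$ qubits, and record $U$ and the outcome $z$.

Let $\Pi$ project onto the support of $\sigma+\sigma'$, which has dimension $v\le2^{s+1}$. Put $R=U^\dagger(\ketbra zz\otimes I)U$ and $A=2^{n-r}\Pi R\Pi$. The Clifford group is a unitary two-design~\cite{dankert}. Hence $\E A=\Pi$ and $\E R\otimes R=aI+b\,\mathrm{SWAP}$, where, with $N=2^n$,
\begin{equation}
a=\frac{2^r(2^rN-1)}{N(N^2-1)}\le\frac{4^r}{N^2},\qquad b=\frac{2^r(N-2^r)}{N(N^2-1)}\le\frac{2^r}{N^2}.
\end{equation}
Thus $\E\Tr A^2\le v+v^22^{-r}$, and $\E\norm{A-\Pi}_2\le v2^{-r/2}\le1/2$. Let $X=\sigma-\sigma'$ and average over $U$ and uniform $z$. The polar decomposition gives
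\begin{equation}
\norm{\cC(X)}_1=\E\norm{A^{1/2}XA^{1/2}}_1\ge\E\big(1-\norm{A-\Pi}_2\big)\norm X_1\ge\tfrac12\norm X_1.
\end{equation}
The first inequality uses the least eigenvalue of $A$ on the range of $\Pi$.
\end{proof}

\subsection{Selection}

We include the argument of Ref.~\cite{copw} in the form we need. Entropies in this subsection are in nats. The Fawzi--Renner theorem~\cite{fr} gives, for every state $\omega_{XBB'}$, a channel $\mathcal{R}:B\to XB$ with $\norm{\sqrt{\omega_{XBB'}}\sqrt{\mathcal{R}(\omega_{BB'})}}_1^2\ge e^{-I(X:B'|B)}$. In particular, these two states are within trace distance $\sqrt{I(X:B'|B)}$.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
The expected loss is affine in the measurement, and the measurements form a compact convex set. By the minimax theorem, it suffices to treat a known, finitely supported prior on $\rho$. Let the classical register $X$ name a maximizing effect for $\rho$, and let $B_1,\dots,B_k$ be copies. By the chain rule, some $t<k$ has $I(X:B_{t+1}|B_1\cdots B_t)\le\ln|\cA|/k$.

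Apply the recovery channel to $B_1\cdots B_t$ and measure the recovered register $X$ to obtain $A_*$. Now consider the test that applies the effect named by $X$ to $B_{t+1}$. It accepts the original state with probability $\E\max_A\Tr(A\rho)$ and the recovered state with probability $\E\Tr(A_*\rho)$. These differ by at most $\sqrt{\ln|\cA|/k}$.
\end{proof}

\subsection{The learners}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) The projector onto the positive part of $\sigma-\sigma'$ has rank at most $2^s$. Random single-copy Clifford measurements estimate $N$ observables $A$ to accuracy $\eps/2$, with probability at least $2/3$, from $O(\max_A\Tr(A^2)\log(2N)/\eps^2)$ copies~\cite{hkp}. Apply this to the projectors for all pairs in $\cH$, and output the hypothesis whose largest deviation from the estimates is least. If $\sigma_*$ is a closest hypothesis to $\rho$, then $D(\sigma_h,\sigma_*)\le2D(\rho,\sigma_*)+\eps$. The triangle inequality gives the claim.

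(ii) Let $\cA$ contain a Helstrom effect for each pair $\cC(\sigma),\cC(\sigma')$, together with its complement, so that $|\cA|\le|\cH|^2$. On traceless Hermitian operators, $\Delta(X)=\max_{A\in\cA}\Tr[A\,\cC(X)]$ is a seminorm bounded by $\frac12\norm X_1$. Lemma~\ref{lem:compress} gives $D(\sigma,\sigma')\le2\Delta(\sigma-\sigma')$ on $\cH$.

Run $T\ge n$ rounds with $\gamma=\sqrt{n/T}$. In round $t$, compute the state $\omega_t\propto\exp[\gamma\sum_{t'<t}\cC^*(A_{t'})]$. Apply Lemma~\ref{lem:select} to $k$ fresh compressed copies, with the effects $\frac12\big(A+I-\Tr[A\,\cC(\omega_t)]I\big)$ for $A\in\cA$. This uses block size $k(2s+4)$ and returns $A_t\in\cA$ with
\begin{equation}
\E\Tr[A_t\,\cC(\rho-\omega_t)]\ge\E\,\Delta(\rho-\omega_t)-2\sqrt{\ln|\cA|/k}.
\end{equation}
The Golden--Thompson inequality and $e^x\le1+x+x^2$ on $[0,1]$ give
\begin{equation}
\gamma\sum_t\Tr[A_t\,\cC(\rho)]\le\ln\Tr e^{\gamma\sum_t\cC^*(A_t)}\le n+\gamma\sum_t\Tr[A_t\,\cC(\omega_t)]+\gamma^2T.
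\end{equation}
The average $\bar\omega$ of the $\omega_t$ therefore satisfies $\E\,\Delta(\rho-\bar\omega)\le2\sqrt{\ln|\cA|/k}+2\sqrt{n/T}$. This is at most $\eps/12$ for some $k=O(H/\eps^2)$ and $T=O(n/\eps^2)$. With probability at least $2/3$, we then have $\Delta(\rho-\bar\omega)\le\eps/4$. Output the $\sigma_h\in\cH$ that minimizes $\Delta(\bar\omega-\sigma_h)$. Then
\begin{equation}
D(\sigma_h,\sigma_*)\le2\Delta(\sigma_h-\sigma_*)\le4\Delta(\bar\omega-\sigma_*)\le4D(\rho,\sigma_*)+\eps.
\end{equation}
For the circuit classes, apply the finite result with accuracy $\eps/2$ to an $\eps/10$-net from Lemma~\ref{lem:entropy}.
\end{proof}

\section{How many copies a block can retain}\label{app:capacity}

In this appendix and the next, $d=2^m$ and $2M\le d^{1/8}$. We consider at most $M$ systems $R_t$ of dimension $d$, and $k\ge1$ is an integer. For a set $S$ of systems, put
\begin{equation}
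\cE_S(Y):=\frac{I_S}{d^{|S|}}\otimes\Tr_SY,
\end{equation}
and write $\cE_t$ for $\cE_{\{t\}}$. The positive part of a Hermitian operator $X$ is $X_+$.

\subsection{A monogamy bound}

\begin{lemma}\label{lem:monogamy}
Let $\dim B\le d^k$. For each $t$, let $T_t$ be a projector on $BR_t$ with $\Tr_{R_t}T_t\le d^{-3/4}I_B$. Then $\norm{\sum_tT_t}_\infty\le4k$.
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_j$ be distinct, and regard $X=T_{t_1}\cdots T_{t_j}$ as an operator on $BR_{t_1}\cdots R_{t_j}$. Tracing out $R_{t_j},\dots,R_{t_1}$ in this order gives
\begin{equation}
\norm X_\infty^2\le\Tr(T_{t_1}\cdots T_{t_{j-1}}T_{t_j}T_{t_{j-1}}\cdots T_{t_1})\le d^{k-3j/4}.
\end{equation}
The ordered product $U(z)=\prod_t[I+(z-1)T_t]$ is unitary for $|z|=1$. Let $V(z)$ consist of its terms of degree at most $2k$ in $z-1$. For $|z|=1$,
\begin{equation}
\norm{U(z)-V(z)}_\infty\le\sum_{j>2k}(2M)^jd^{k/2-3j/8}\le\sum_{j>2k}d^{k/2-j/4}\le1.
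\end{equation}
Thus $V$ has degree at most $2k$ and norm at most $2$ on the unit circle. Bernstein's inequality, applied to $\bra\phi V(z)\ket\psi$ for unit vectors $\phi,\psi$, gives $\norm{V'(1)}_\infty\le4k$. Finally, $V'(1)=\sum_tT_t$.
\end{proof}

\subsection{Partial traces of low-rank operators}

\begin{lemma}\label{lem:level}
Let $Y\ge0$ be an operator of rank at most $d^k$ on the systems $R_t$. For $q\in\{3/2,2\}$ and $0\le w\le1/18$,
\begin{equation}
\sum_Sw^{|S|}\Tr\big[\cE_S(Y)^q\big]\le e^{18kw}\Tr Y^q.
\label{eq:level}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: projectors.} Put $\gamma=d^{-1/4}$. Let $\Pi$ be a projector of rank at most $d^k$. Let $\ket\Omega$ be an unnormalized purification of $\Pi$ whose marginal on the purifying system $B$ is $I_B$. Its marginal $X_t$ on $BR_t$ has the same nonzero spectrum as $\Tr_t\Pi$. Let $T_t$ project onto the eigenvalues of $X_t$ above $\gamma d$. Then $T_t\le X_t/(\gamma d)$, so $\Tr_{R_t}T_t\le d^{-3/4}I_B$. Lemma~\ref{lem:monogamy} gives
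\begin{equation}
\sum_t\Tr(\cE_t(\Pi)-\gamma)_+=\sum_t\Tr(X_t-\gamma d)_+\le\sum_t\bra\Omega T_t\ket\Omega\le4k\Tr\Pi.
\label{eq:projector}
\end{equation}

\emph{Step 2: one system.} Write $Y=\int_0^\infty\Pi_v\,dv$, where $\Pi_v$ projects onto the eigenvalues of $Y$ above $v$. Fix $u>0$. Use $\cE_t(\Pi_v)\le I$ for $v\le u$, and $\cE_t(\Pi_v)\le\gamma+(\cE_t(\Pi_v)-\gamma)_+$ for $u<v\le u/\gamma$. This yields
\begin{equation}
\cE_t(Y)-2u\le\int_u^{u/\gamma}(\cE_t(\Pi_v)-\gamma)_+\,dv+\int_{u/\gamma}^\infty\cE_t(\Pi_v)\,dv.
\end{equation}
If $X\le X'$ and $X'\ge0$, then $\Tr X_+\le\Tr X'$. Summing over $t$ and using Eq.~\eqref{eq:projector}, we obtain
\begin{equation}
\sum_t\Tr(\cE_t(Y)-2u)_+\le4k\Tr(Y-u)_++M\Tr(Y-u/\gamma)_+.
\end{equation}
Integrate this with the identity $q(q-1)\int_0^\infty(y-au)_+u^{q-2}du=a^{1-q}y^q$. Since $M\gamma^{q-1}\le1/2$,
\begin{equation}
\sum_t\Tr\big[\cE_t(Y)^q\big]\le2^{q-1}(4k+M\gamma^{q-1})\Tr Y^q\le9k\Tr Y^q.
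\label{eq:one-site}
\end{equation}

\emph{Step 3: all subsets.} Let $a_j=\sum_{|S|=j}\Tr[\cE_S(Y)^q]$. For $|S|=j$, the operator $\Tr_SY$ has rank at most $d^{k+j}$. Apply Eq.~\eqref{eq:one-site} to it and sum over $S$. This gives $(j+1)a_{j+1}\le9(k+j)a_j$, and hence $a_j\le9^j\binom{k+j-1}{j}a_0$. Therefore $\sum_jw^ja_j\le(1-9w)^{-k}a_0\le e^{18kw}a_0$.
\end{proof}

\section{Small bias fools small blocks}\label{app:fool}

\subsection{Blocks and expansions}

Both states in Eq.~\eqref{eq:hard} are diagonal in the label and the flag. We may therefore add all labels $a_t$ and flags $b_t$ to the record at the start. The learner can recreate these registers by process moves. We may also refine each instrument so that every outcome has one Kraus operator, and measure every block completely at the end. None of these changes decreases the total variation distance.

Call the run on $\rho_0$ the \emph{null run}. In it, the labels and flags are uniform, and two labels coincide with probability at most $M^2/d$. Fix distinct labels and arbitrary flags. Put
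\begin{equation}
x_t=f(a_t)+b_t,\qquad u_t=g(a_t),\qquad O_t=(-1)^{x_t}P_{u_t},\qquad O_S=\bigotimes_{t\in S}O_t.
\end{equation}
The strings $x$ and $u$ are independent and $\beta$-biased. We write $\E_\beta$ for the average over them, and $\E_{\rm unif}$ for the average over uniform strings. We write $\E_0$ for the average over the null run, which does not depend on $(x,u)$.

Given the record, a block is described by the set $\cI$ of sites that entered it and by an operator $K$ from these sites to its Hilbert space $B$, normalized by $\norm K_2=1$. Define
\begin{equation}
\sigma=KK^\dagger,\qquad\tau=K\bigotimes_{t\in\cI}(I+\theta O_t)\,K^\dagger=\sum_{S\subseteq\cI}\theta^{|S|}KO_SK^\dagger\ \ge0.
\end{equation}
Initially $K=I/\sqrt d$. A merge takes the tensor product of the two operators. Under an instrument $\{L_o\}$, the outcome $o$ has null probability $\pi_o=\Tr(L_o\sigma L_o^\dagger)$, and $K$ becomes $L_oK/\sqrt{\pi_o}$.

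Index the blocks by $i$. By induction, their state in the null run is $\bigotimes_i\sigma_i$. In the run on $\rho_{f,g}$, their unnormalized state is $\bigotimes_i\tau_i$ times the null probability of the record. The likelihood ratio of the record is thus
\begin{equation}
\Lambda=\prod_i\Tr\tau_i.
\end{equation}
The total variation distance is the null expectation of $(1-\Lambda)_+$. It remains to bound $\E_0\E_\beta(1-\Lambda)_+$ for the fixed labels and flags.

An \emph{expansion} on a block is a function of $(x,u)$ of the form
\begin{equation}
F=\sum_{S\subseteq\cI}(\Phi_S^+-\Phi_S^-)(O_S),
\label{eq:expansion}
\end{equation}
where $\Phi_S^\pm$ are completely positive maps from the sites $S$ to the support of $\sigma$. Its \emph{weight} $\wt(F)$ is the infimum of $\sum_S\Tr[\Phi_S^+(I)+\Phi_S^-(I)]$ over all such representations. For Hermitian operators on the support of $\sigma$, and for expansions, put
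\begin{equation}
\langle X,X'\rangle_\sigma=\Tr(X\sigma^{-1/2}X'\sigma^{-1/2}),\qquad\norm X_\sigma^2=\langle X,X\rangle_\sigma,\qquad\tn F_\sigma^2=\E_{\rm unif}\norm F_\sigma^2.
\end{equation}
All powers are taken on supports. The weight is subadditive. For tensor products of expansions on different blocks, the weight is submultiplicative and $\tn\cdot$ is multiplicative.

The norm $\norm\cdot_\sigma$ is a monotone metric: $\norm{\Phi(X)}_{\Phi(\sigma)}\le\norm X_\sigma$ for every channel $\Phi$~\cite{petz}. For an instrument, write $F_o=L_oFL_o^\dagger/\pi_o$ and $\sigma_o=L_o\sigma L_o^\dagger/\pi_o$. Then
\begin{equation}
\sum_o\pi_o\norm{F_o}_1\le\norm F_1,\qquad\sum_o\pi_o\tn{F_o}_{\sigma_o}^2\le\tn F_\sigma^2,\qquad\sum_o\pi_o\wt(F_o)\le\wt(F).
\label{eq:monotone}
\end{equation}
The first two inequalities are contractivity under the channel that records $o$. The third follows from $\sum_oL_o^\dagger L_o=I$.

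\subsection{From uniform strings to biased strings}

\begin{lemma}\label{lem:transfer}
Every expansion satisfies $\E_\beta\norm F_1\le\sqrt2\,\big[\tn F_\sigma+\sqrt\beta\,\wt(F)\big]$.
\end{lemma}

\begin{proof}
Assume $F\ne0$ and fix a representation~\eqref{eq:expansion}. Put $\Phi_S=\Phi_S^+-\Phi_S^-$, $A_S=\Phi_S^+(I)+\Phi_S^-(I)$, $A=\sum_SA_S$, and $\xi=\sigma+A/\Tr A$. Since $\Tr\xi=2$, H\"older's inequality gives $\norm F_1^2\le2\norm F_\xi^2$. Since $\xi^{-1/2}\le\sigma^{-1/2}$, we have $\norm F_\xi\le\norm F_\sigma$. We now compare the two averages of
\begin{equation}
\norm F_\xi^2=\sum_{S,S'}(-1)^{\sum_{t\in S\triangle S'}x_t}\,\big\langle\Phi_S(P_{u_S}),\Phi_{S'}(P_{u_{S'}})\big\rangle_\xi,
\qquad P_{u_S}=\bigotimes_{t\in S}P_{u_t}.
\end{equation}

Suppose $S\ne S'$. The form $\langle\cdot,\cdot\rangle_\xi$ is nonnegative on pairs of positive operators, and $A_S\pm\Phi_S(P_{u_S})\ge0$. The inner product is therefore at most $\langle A_S,A_{S'}\rangle_\xi$ in absolute value. The sign is independent of $u$. Its uniform average is zero, and its biased average is at most $\beta$ in absolute value.

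Suppose $S=S'$. For completely positive maps $\Phi,\Phi'$, we can write $\langle\Phi(P_v),\Phi'(P_v)\rangle_\xi=\Tr[P_v\mathcal{K}(P_v)]$, where $\mathcal{K}(X)=\Phi^*(\xi^{-1/2}\Phi'(X)\xi^{-1/2})$ is completely positive. Expand the Kraus operators of $\mathcal{K}$ as $\sum_e\lambda_{j,e}P_e$. Then
\begin{equation}
\Tr[P_v\mathcal{K}(P_v)]=d^{|S|}\sum_{j,e}|\lambda_{j,e}|^2(-1)^{[v,e]}.
\end{equation}
This function of $v$ has nonnegative Fourier coefficients. They sum to its value at $v=0$, which is $\langle\Phi(I),\Phi'(I)\rangle_\xi$. Its biased and uniform averages thus differ by at most $\beta$ times that value. Apply this to the four pairs chosen from $\Phi_S^\pm$.

In both cases, the $(S,S')$ term changes by at most $\beta\langle A_S,A_{S'}\rangle_\xi$. Because $A\le(\Tr A)\xi$, the total change is at most
\begin{equation}
\beta\langle A,A\rangle_\xi\le\beta(\Tr A)\langle A,\xi\rangle_\xi=\beta(\Tr A)^2.
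\end{equation}
Hence $\E_\beta\norm F_1^2\le2[\tn F_\sigma^2+\beta(\Tr A)^2]$. Take square roots and the infimum over representations.
\end{proof}

\subsection{Approximating a small block}

For an integer $J\ge1$, to be chosen below, set
\begin{equation}
\Gamma=e^{18k\theta^2},\qquad\eta=2^{(1-J)/2}\,\Gamma,\qquad W=(2/\theta)^J\,\Gamma.
\end{equation}

\begin{lemma}\label{lem:approx}
Every block with $\dim B\le d^k$ satisfies $\tn\tau_\sigma^2\le\Gamma$ and $\E_{\rm unif}(\Tr\tau-1)^2\le2M/d$. Moreover, it has an expansion $\tilde\tau$ with
\begin{equation}
\tn{\tau-\tilde\tau}_\sigma\le\eta,\qquad\wt(\tilde\tau)\le W.
\end{equation}
\end{lemma}

\begin{proof}
Restrict $B$ to the support of $\sigma$. Introduce a reference system $R_t$ for each site, and let $\ket K=\sum_jK\ket j\otimes\ket j_R$. This is a unit vector. Let $\omega_S$ be its marginal on $BR_S$. For a Hermitian operator $X$ on $BR_S$, define $\Phi_X(O)=\Tr_{R_S}[X(I\otimes O^T)]$. Then $KO_SK^\dagger=\Phi_{\omega_S}(O_S)$. The map $\Phi_X$ is completely positive when $X\ge0$, so $\Phi_X(O_S)$ has weight at most $\norm X_1$. Orthogonality of the signs and of the Pauli operators gives
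\begin{equation}
\tn{\textstyle\sum_S\Phi_{X_S}(O_S)}_\sigma^2=\sum_Sd^{-|S|}\norm{\sigma^{-1/4}X_S\sigma^{-1/4}}_2^2.
\label{eq:parseval}
\end{equation}
The same identity with $B$ traced out gives $\E_{\rm unif}(\Tr\tau-1)^2\le\sum_{S\ne\emptyset}d^{-|S|}\le2M/d$.

For $q\in\{3/2,2\}$, define
\begin{equation}
X_{S,q}=\sigma^{-\frac{q-1}{2q}}\,\omega_S\,\sigma^{-\frac{q-1}{2q}},\qquad p_{S,q}=d^{(1-q)|S|}\Tr X_{S,q}^q.
\end{equation}
The vector $\sigma^{-(q-1)/(2q)}\ket K$ has marginal $\sigma^{1/q}$ on $B$. Its marginal $Y$ on $R$ therefore has rank at most $d^k$ and satisfies $\Tr Y^q=1$. Its marginal on $BR_S$ is $X_{S,q}$, which has the same nonzero spectrum as $\Tr_SY$. Hence $p_{S,q}=\Tr[\cE_S(Y)^q]$. Since $2\theta^2\le1/18$, Lemma~\ref{lem:level} gives
\begin{equation}
\sum_S\theta^{2|S|}p_{S,q}\le\Gamma,\qquad\sum_{|S|>J}\theta^{2|S|}p_{S,q}\le2^{-J}\sum_S(2\theta^2)^{|S|}p_{S,q}\le2^{-J}\Gamma^2.
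\label{eq:psums}
\end{equation}
For $q=2$, Eqs.~\eqref{eq:parseval} and~\eqref{eq:psums} show that $\tn\tau_\sigma^2\le\Gamma$.

We next split $\omega_S$ by the usual interpolation argument for weighted Schatten norms~\cite{kosaki}. Put $X=X_{S,3/2}$ and $\mu=2^Jd^{-|S|/2}$. The function
\begin{equation}
h(z)=\mu^{1-3z/2}\,\sigma^{z/4}X^{3/2-3z/4}\sigma^{z/4}
\end{equation}
is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$, and $h(2/3)=\omega_S$. On the left boundary, $\norm{h(z)}_1=\mu\Tr X^{3/2}$. On the right boundary, $\norm{\sigma^{-1/4}h(z)\sigma^{-1/4}}_2^2=\mu^{-1}\Tr X^{3/2}$. The Poisson formula expresses $h(2/3)$ as an average of the boundary values under a probability measure. Let $A_S$ and $N_S$ be the Hermitian parts of the left and right contributions. Then $\omega_S=A_S+N_S$, with
\begin{equation}
\norm{A_S}_1\le2^Jp_{S,3/2},\qquad d^{-|S|}\norm{\sigma^{-1/4}N_S\sigma^{-1/4}}_2^2\le2^{-J}p_{S,3/2}.
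\end{equation}
Define $\tilde\tau=\sum_{|S|\le J}\theta^{|S|}\Phi_{A_S}(O_S)$. Its weight is at most $2^J\theta^{-J}\sum_S\theta^{2|S|}p_{S,3/2}\le W$. By Eqs.~\eqref{eq:parseval} and~\eqref{eq:psums},
\begin{equation}
\tn{\tau-\tilde\tau}_\sigma^2\le2^{-J}\sum_{|S|\le J}\theta^{2|S|}p_{S,3/2}+\sum_{|S|>J}\theta^{2|S|}p_{S,2}\le2^{-J}(\Gamma+\Gamma^2)\le\eta^2.
\end{equation}
\end{proof}

\subsection{Following the learner}

\begin{proof}[Proof of Theorem~\ref{thm:fool}]
Choose $J=\lceil1+2\log(2000M\Gamma^2)\rceil$ and put
\begin{equation}
\zeta=\Gamma\eta+\sqrt\beta\,W^2+\sqrt{M/d}.
\end{equation}
Each of the three terms is at most $1/(2000M)$. For the first, this is the choice of $J$. For the second, note that $\log(2000MW^2)=O([k\theta^2+\log(2M)]\log(1/\theta))$, so Eq.~\eqref{eq:bias-condition} suffices when $C_0$ is large. For the third, use $M^{3/2}d^{-1/2}\le d^{-5/16}$ and $m\ge40$. In particular, $\eta\le1$.

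\emph{The potential.} Along the null run, attach an expansion $\alpha_i$ to each block. Initially $\alpha_i=\tau_i$. At a process move, replace $\alpha_i$ by $L_o\alpha_iL_o^\dagger/\pi_o$. When blocks $1$ and $2$ merge, each has dimension at most $d^k$, and we attach $\tilde\tau_1\otimes\tilde\tau_2$ to the new block. Define
\begin{equation}
\kappa_i=\tn{\tau_i-\alpha_i}_{\sigma_i}+\sqrt\beta\,\wt(\alpha_i),\qquad
\Psi_i=\E_\beta\ln\big(1+3\norm{\tau_i-\alpha_i}_1\big)+5\kappa_i.
\end{equation}
Initially $\wt(\alpha_i)\le2$, so $\sum_i\Psi_i\le10M\zeta$. By Eq.~\eqref{eq:monotone} and Jensen's inequality, a process move does not increase $\sum_i\Psi_i$ in null expectation.

\emph{Renewing an approximation.} For a block of dimension at most $d^k$, put
\begin{equation}
e_i=\norm{\tau_i-\tilde\tau_i}_1+|\Tr\tilde\tau_i-1|,\qquad r_i=\norm{\alpha_i-\tilde\tau_i}_1+|\Tr\tilde\tau_i-1|.
\end{equation}
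Then $|\Tr\tau_i-1|\le e_i\le\norm{\tau_i-\alpha_i}_1+r_i$. Apply Lemma~\ref{lem:transfer} to $\alpha_i-\tilde\tau_i$. Apply it also to the scalar expansion $\Tr\tilde\tau_i-1$, with the one-dimensional state in place of $\sigma$. Since $|\Tr X|\le\norm X_\sigma$, Lemma~\ref{lem:approx} gives
\begin{equation}
\E_\beta r_i\le\sqrt2\big[\kappa_i+\eta+\sqrt\beta\,W\big]+\sqrt2\big[\eta+\sqrt{2M/d}+\sqrt\beta\,(W+1)\big]\le\sqrt2\,(\kappa_i+3\zeta).
\end{equation}
The function $\ln(1+3y)$ is $3$-Lipschitz for $y\ge0$, and $3\sqrt2<5$. Therefore
\begin{equation}
\E_\beta\ln(1+3e_i)\le\Psi_i+15\zeta.
\label{eq:renew}
\end{equation}

\emph{A merge.} Because $\tau_i\ge0$, we have $\norm{\tau_i}_1\le1+e_i$. Hence
\begin{equation}
1+3\norm{\tau_1\otimes\tau_2-\tilde\tau_1\otimes\tilde\tau_2}_1\le1+3\big[e_1(1+e_2)+e_2(1+e_1)+e_1e_2\big]=(1+3e_1)(1+3e_2).
\end{equation}
The new block also has $\kappa\le2\eta\sqrt\Gamma+\eta^2+\sqrt\beta\,W^2\le3\zeta$. By Eq.~\eqref{eq:renew}, its potential is at most $\Psi_1+\Psi_2+45\zeta$.

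\emph{The end of the run.} All final blocks have dimension one, so Eq.~\eqref{eq:renew} applies to them. The number of merges plus the number of final blocks equals $M$. It follows that
\begin{equation}
\E_0\sum_i\E_\beta\ln(1+3e_i)\le10M\zeta+45M\zeta\le\frac{165}{2000}.
\end{equation}
Finally, since $\Tr\tau_i\ge0$,
\begin{equation}
(1-\Lambda)_+\le\sum_i(1-\Tr\tau_i)_+\le\sum_i\min\{1,e_i\}\le\sum_i\ln(1+3e_i).
\end{equation}
Adding the probability $M^2/d\le2^{-30}$ of a repeated label leaves the total below $1/10$.
\end{proof}

\section{Circuits for the hard states}\label{app:circuits}

\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
\emph{The functions.} For $m$ a power of three, $z^{2m}+z^m+1$ is irreducible over $\F_2$~\cite{vanlint}. Identify $\F_2^{2m}$ with the field $\F=\F_2[z]/(z^{2m}+z^m+1)$, and identify the labels with the polynomials of degree below $m$. With the convention $0^{-1}=0$, put
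\begin{equation}
g(a)=\sum_{j=1}^{\ell}y_j'\,(a+y_j)^{-1},
\end{equation}
where all $y_j,y_j'\in\F$ are independent and uniform. Field inversion was used as a source of small bias by Miles and Viola~\cite{mv}. Let $f$ be the first coordinate of an independent function of the same form. This uses $8m\ell$ bits.

A nonempty parity of the values at distinct labels $a_1,\dots,a_M$ has the form $\operatorname{tr}\sum_t\lambda_tg(a_t)$, where $\operatorname{tr}$ is the field trace and not all $\lambda_t$ vanish. Averaging over the $y_j'$ shows that its bias equals
\begin{equation}
\Big(\Pr_{y}\Big[\sum_t\lambda_t(a_t+y)^{-1}=0\Big]\Big)^{\ell}.
\end{equation}
Outside the $M$ points $y=a_t$, the sum is a nonzero rational function whose numerator has degree below $M$. The probability is therefore at most $2M/4^m\le2^{-m}$. Every nonempty parity of values of $f$ is a parity of the same kind.

\emph{Their cost.} Multiplication in $\F$ has Boolean circuits of size $O(m\log m\log\log m)$~\cite{schonhage}. Since $z^{3m}=1$, each map $v\mapsto v^{2^j}$ is a permutation of exponents modulo $3m$ followed by a reduction, and it costs $O(m)$ gates. The identity $v^{2^{i+j}-1}=(v^{2^i-1})^{2^j}v^{2^j-1}$ then computes $v^{-1}=(v^{2^{2m-1}-1})^2$ with $O(\log m)$ such operations~\cite{it}. Each summand can thus be computed reversibly, added to an accumulator, and uncomputed with $O(m\log^3m)$ gates. The same work qubits serve all summands.

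\emph{The state.} Prepare the label and the site as halves of $2m$ Bell pairs. Prepare one more qubit as $\sqrt{(1+\theta)/2}\,\ket0+\sqrt{(1-\theta)/2}\,\ket1$. This qubit and the other halves of the Bell pairs form the purifying register. Compute $f(a)$ and $g(a)$. Add to the flag, modulo two, the bit $f(a)$, the extra qubit, and the site qubits in the support of $P_{g(a)}$. Given $a$, the flag and the site are now in the state
\begin{equation}
2^{-m-1}\big[I+\theta(-1)^{f(a)}Z\otimes Z_{\operatorname{supp}P_{g(a)}}\big].
\end{equation}
Controlled on $g(a)$, rotate each $Z$ on the site into the corresponding factor of $P_{g(a)}$. These steps cost $O(m)$ gates beyond the computation of $f(a)$ and $g(a)$, which we finally uncompute. Taking $\theta=0$ gives $\rho_0$.
\end{proof}

\section{From discarded qubits to local noise}\label{app:noise}

\subsection{Codes with short encoders}

The following concatenation argument is standard; compare Ref.~\cite{keylwerner}.

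\begin{lemma}\label{lem:code}
Let $\mathcal{M}$ be a channel with a qubit input and positive quantum capacity. For all large $r$, there are an isometric encoding $\mathcal{V}$ of $r$ qubits into $r'=O(r)$ qubits, implemented by $O(r\log^2r)$ gates, and a channel $\mathcal{R}$ with
\begin{equation}
\norm{\mathcal{R}\circ\mathcal{M}^{\otimes r'}\circ\mathcal{V}-\mathrm{id}}_\diamond\le2^{-r}.
\end{equation}
The constants depend only on $\mathcal{M}$.
\end{lemma}

\begin{proof}
The quantum capacity is unchanged if one requires isometric encodings and measures the error in the diamond norm~\cite{bkn,kw}. One qubit can therefore be encoded isometrically into a constant number of channel uses so that the decoded channel $\mathcal{T}$ satisfies $\norm{\mathcal{T}-\mathrm{id}}_\diamond\le2^{-100}$. This is the inner code.

Brown and Fawzi~\cite{bf} showed that $O(N\log^2N)$ two-qubit gates suffice to encode a stabilizer code of large length $N$ and relative distance $\delta$, at any fixed rate below $1-h_2(\delta)-\delta\log3$. Here $h_2$ is the binary entropy. Take $N=2r$ and $\delta=1/20$. This outer code encodes $r$ qubits and corrects every error on at most $N/50$ qubits.

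Expand $\mathcal{T}^{\otimes N}=\sum_S(\mathcal{T}-\mathrm{id})^{\otimes S}$. For $1\le|S|\le N/50$, the term indexed by $S$ is a signed sum of correctable channels whose coefficients sum to zero. It therefore vanishes between the outer encoder and decoder. The terms with $|S|>N/50$ have total norm at most $2^N2^{-2N}\le2^{-r}$.
\end{proof}

\subsection{The reduction}

We use the information-disturbance theorem of Ref.~\cite{ksw}. If a channel can be reversed with error at most $\delta$ in the diamond norm, then its complement is within $2\sqrt\delta$ of a channel with constant output.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For $0<p\le1/4$, the hashing bound $1-h_2(3p/4)-(3p/4)\log3$ is positive, so $\cN_p$ has positive quantum capacity~\cite{bdsw}. Leung and Watrous~\cite{lw} proved that $\cN_p^c$ has positive quantum capacity for every $p>0$. Thus $\cN_p$ satisfies the hypothesis.

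Let $r=2m+1$, and let $\mathcal{V}$ and $\mathcal{V}'$ be the encodings of Lemma~\ref{lem:code} for $\cN$ and $\cN^c$. Choose $m$ to be the largest power of three for which the two encoded registers fit into $n$ qubits. Then $m=\Theta(n)$. Set $\theta=5\eps$ and $\ell=\lfloor G/(2C_1m\log^3m)\rfloor$.

For $\rho=\rho_0$ or $\rho=\rho_{f,g}$, prepare the purification from Lemma~\ref{lem:circuits}. Encode the system by $\mathcal{V}$ and the purifying register by $\mathcal{V}'$, and pad with qubits in $\ket0$. For large $C$, this uses at most $G$ gates and produces a pure state. Its noisy version $\rho^{\cN}$ belongs to $\cS^{\cN}_{n,G}$.

The encoding $\mathcal{V}'$ followed by $\cN$ on every qubit is complementary to $\mathcal{V}'$ followed by $\cN^c$ on every qubit. It is therefore within $2\cdot2^{-r/2}$ of a constant channel. Hence there is a fixed state $\chi$ with
\begin{equation}
D\big(\rho^{\cN},\mathcal{G}(\rho)\big)\le2^{-m},\qquad\mathcal{G}(\rho):=\cN^{\otimes r'}(\mathcal{V}(\rho))\otimes\chi.
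\label{eq:simulation}
\end{equation}
The channel $\mathcal{G}$ does not depend on $(f,g)$ and can be reversed with error $2^{-r}$. For small $c$, the assumption $\eps\ge2^{-cn}$ gives $\eps\ge2^{3-m}$, and so
\begin{equation}
D\big(\rho_{f,g}^{\cN},\rho_0^{\cN}\big)\ge(1-2^{-r})\frac{5\eps}{2}-2^{1-m}>2\eps.
\end{equation}
The records of a successful learner on these two states therefore have total variation distance at least $1/3$.

Given copies of $\rho$, apply $\mathcal{G}$ to each by a process move and then run that learner. The block size is unchanged. By Eq.~\eqref{eq:simulation}, the resulting records on $\rho_{f,g}$ and $\rho_0$ have distance at least $1/3-2M2^{-m}$. This exceeds $1/10$ when $2M\le2^{m/8}$. If both conclusions of the theorem failed, the calculation in the proof of Theorem~\ref{thm:main}, now with $m=\Theta(n)$, would verify the hypotheses of Theorem~\ref{thm:fool}. This is a contradiction.
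\end{proof}

Work qubits can be avoided at a logarithmic cost. The whole preparation uses $O(m\log^3m)$ qubits, so it fits inside the $n$ output qubits for a suitable $m=\Theta(n/\log^3n)$. Theorem~\ref{thm:noise} therefore also holds for the ancilla-free circuits of Ref.~\cite{bang} followed by noise, with $c$ replaced by $c/\log^3n$ throughout.

\end{document}
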